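# Sharp Efficiency Bounds for Nash Equilibria in Aggregative Charging Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the price of electricity depends on the average demand of $M$ vehicles over $n$ time slots, their charging decisions form an aggregative game. Paccagnan, Parise and Lygeros proved that the price of anarchy is $1+O(1/\sqrt M)$ for uniformly bounded convex constraints and for prices that are monomial, or linear with a symmetric positive definite matrix. We determine the worst case, as follows.

i) For such linear prices, with actions of norm at most $R$ in the norm induced by the price and optimal cost at least $\hat J$, the largest price of anarchy is exactly $\frac14\big(1+\sqrt{1+R^2/(M\hat J)}\big)^2$, whenever $M\ge2$ and $n\ge3$.

ii) For the same prices and polytopes with prescribed edge directions, the largest additive loss over all base demands is $R^2/(2M+M^2/\kappa^2)$, up to a factor $1-n/M$. Here $\kappa$ is a Hoffman constant of the directions.

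iii) For $n\ge2$ and a smooth, strongly monotone price with positive, strongly convex social cost, the largest loss over bounded convex constraints is $\Theta(1/M)$ if the price is parallel to the marginal social cost. Otherwise it does not vanish.

iv) For vehicles with power limits and bounded energy needs, and price equal to the load, the largest loss passes from order $1/M$ to order $1/M^2$ at $M=\Theta(n^3)$. Ramping constraints delay this transition to $M=n^{\Theta(n)}$.

## I. Introduction

Load-dependent prices are a common way of encouraging electric vehicles to charge when the grid is lightly used. Each vehicle minimizes its own bill, and its choice affects the bills of the others through the total demand. Ma, Callaway and Hiskens [1] showed that the resulting equilibrium is socially optimal in the limit of a large homogeneous fleet. An actual fleet is finite and heterogeneous, so the operator needs to know how much can be lost at a given population size.

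Paccagnan, Parise and Lygeros [2] addressed this question for general convex constraints, using the price of anarchy (PoA). For linear and for monomial prices they proved $\mathrm{PoA}\le1+c/\sqrt M$, by means of the distance between Nash and Wardrop equilibria estimated in [3]. They also showed that convergence to one can fail for every other admissible price that applies the same scalar function in each slot. For diagonal linear prices with box and energy constraints, Deori, Margellos and Prandini [4, Remark 1] obtained $1+O(1/M)$ by a potential argument. Neither bound comes with a matching lower bound.

Related results are available for congestion games. For splittable flows, worst-case bounds were derived in [5], [6] and made tight in [7]. They were adapted to hourly billing in [8]. These bounds have closed forms resembling our first result, but they do not tend to one as the population grows. Convergence rates for large games with unsplittable demands appear in [9], [10].

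The aim of this paper is to find the true worst case at finite $M$. Our contributions are:

1. For symmetric positive definite linear prices and bounded convex constraints, we compute the exact worst-case PoA for all $M\ge2$ and $n\ge3$ (Theorem 1). This replaces the bound of [2, Theorem 1] by the best possible one. The order $1/M$ of the upper bound was already visible in [4]. The exact value and the lower bound are, to our knowledge, new.
2. For the same prices and *every* prescribed set of edge directions, we compute the worst-case additive loss over all base demands, up to a factor $1-n/M$ (Theorem 2). Its order is $1/M^2$ if the set is finite and $1/M$ if it is infinite.
3. Among smooth, strongly monotone prices with positive, strongly convex social cost, we characterize those whose worst-case loss vanishes. We do not assume separability. For $n\ge2$ their worst-case rate is always $1/M$ (Theorem 3). For monomials we find the best dimension-free constant (Corollary 1). This sharpens and extends [2, Theorem 2].
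4. For the vehicle model of [2] with price equal to the load, we locate the transition between the two rates (Theorem 4). With $24$ slots and ramping constraints, the worst-case loss remains of order $1/M$ up to $M=2\cdot10^{17}$.

Several tools are borrowed. The summed first-order conditions and the estimate $x(y-x)\le y^2/4$ come from [5]–[7]. The constant $\kappa$ is Hoffman's constant [11], in the form recalled in [12, eq. (4)]. The alignment of price and marginal social cost is the idea behind [2, Theorems 1 and 2].

***Organization.*** Section II defines the game. Section III states the general results, and Section IV treats electric vehicles. The proofs are in the Appendix.

***Notation.*** $|\cdot|$ is the Euclidean norm, or the cardinality of a set. $e_t$ is the $t$-th coordinate vector, $\mathbf 1$ is the vector of ones, and $\mathbf 1_I$ is the indicator vector of a set $I$. $[x,y]$ denotes a segment, and $Dp$ is the Jacobian of $p$. We write $A\succ0$ if $h^\top Ah>0$ for all $h\ne0$.

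## II. Problem formulation

Each of $M$ agents chooses $x^i$ in a nonempty compact convex set $\mathcal X^i\subset\mathbb R^n$. Let $\mathcal X=\prod_i\mathcal X^i$ and $\sigma(x)=\frac1M\sum_ix^i$. Given a base demand $d\in\mathbb R^n$ and a price function $p$, agent $i$ pays
$$J^i(x)=p(\sigma(x)+d)^\top x^i .$$
We call $\sigma(x)+d$ the *load*. In [2] the base demand is nonnegative. The upper bounds of Section III do not need this, and each lower bound specifies the base demand it uses.

### A. Nash equilibrium and social optimizer

**Definition 1 (Nash equilibrium).** A profile $x\in\mathcal X$ is a Nash equilibrium if, for each $i$, the action $x^i$ minimizes $J^i$ over $\mathcal X^i$ when the other actions are fixed.

**Definition 2 (Social optimizer).** The social cost of a load $v$ is $S(v)=p(v)^\top v$. A social optimizer is a minimizer of $S(\sigma(x)+d)$ over $\mathcal X$. The minimum is denoted by $S^\star$.

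The *loss* of a game is
$$\ell=\sup_{x\text{ Nash}}S(\sigma(x)+d)-S^\star ,$$
with $\ell=0$ if there is no equilibrium. When $S^\star>0$, the price of anarchy is $\mathrm{PoA}=1+\ell/S^\star$.

### B. Edge directions

Fix an inner-product norm $\|\cdot\|$ and a nonempty set $U=-U$ of unit vectors. A *$U$-polytope* is a polytope each of whose edges is parallel to an element of $U$. Define
$$\kappa=\sup\Big\{\Big\|\sum_{j=1}^mc_ju_j\Big\|^{-1}:\ u_1,\dots,u_m\in U\text{ linearly independent},\ c_j>0,\ \sum_jc_j=1\Big\}.\tag{1}$$
If $U$ is finite, then $1\le\kappa<\infty$. If $U$ is infinite, it contains distinct vectors $u,u'$ that are arbitrarily close, and the pair $u,-u'$ shows that $\kappa=\infty$. We use the convention $1/\infty=0$.

## III. Price of anarchy for finite and large populations

### A. Linear price function

**Assumption 1.** The price is $p(v)=Cv$ with $C=C^\top\succ0$. Write $\langle a,b\rangle=a^\top Cb$ and $\|a\|^2=\langle a,a\rangle$. Every action in every $\mathcal X^i$ satisfies $\|x^i\|\le R$, where $R>0$.

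**Theorem 1 (Exact price of anarchy).**

*a) Under Assumption 1, $\ell\le R^2/(2M)$. If $S^\star\ge\hat J>0$, then*
$$\mathrm{PoA}\le\frac14\left(1+\sqrt{1+\frac{R^2}{M\hat J}}\right)^2 .\tag{2}$$

*b) For all $n\ge3$, $M\ge2$, and all $C$, $R$, $\hat J$ as above, some game satisfying Assumption 1, with positive $d$ and $S^\star=\hat J$, attains equality in (2).*

**Remark 1.** The right side of (2) is at most $1+R^2/(2M\hat J)$. Unlike the bound of [2], it involves neither the smallest eigenvalue of $C$ nor a Lipschitz constant of $S$. The games in b) use actions with entries of either sign, as [2, Theorem 1] allows. Corollary 1 shows that nonnegative actions do not improve the dimension-free constant $1/2$ in $\ell\le R^2/(2M)$.

We next restrict the shape of the constraints. Fix $C$ and $R$, and compute $\kappa$ in the norm of Assumption 1. Let $E_M(U)$ be the supremum of $\ell$ over all $d\in\mathbb R^n$ and all $M$-agent games that satisfy Assumption 1 and whose sets $\mathcal X^i$ are $U$-polytopes.

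**Theorem 2 (Loss for prescribed edge directions).** *For every $U$ and every $M$,*
$$\Big(1-\frac nM\Big)\frac{R^2}{2M+M^2/\kappa^2}\ \le\ E_M(U)\ \le\ \frac{R^2}{2M+M^2/\kappa^2}.\tag{3}$$
*The upper bound is attained if the supremum in (1) is attained by weights for which every $Mc_j$ is an integer.*

**Remark 2.** Hence $E_M(U)\sim R^2\kappa^2/M^2$ for finite $U$, and $E_M(U)\sim R^2/(2M)$ for infinite $U$. No other rate occurs. For finite $U$, the two terms in the denominator balance at $M=2\kappa^2$.

The lower bound may use a base demand with negative entries. This can be avoided if $\mathbf 1^\top u=0$ for all $u\in U$ and $C^{-1}\mathbf 1$ is positive. In that case, adding a multiple of $C^{-1}\mathbf 1$ to $d$ changes every cost by a constant, and so leaves $\ell$ unchanged.

### B. Nonlinear price function

From here on, $R$ and $\kappa$ refer to the Euclidean norm.

**Assumption 2.** All sets $\mathcal X^i$ lie in a compact convex set $\mathcal X_0$. The price is twice continuously differentiable in a neighborhood of $Y=\mathcal X_0+d$. On $Y$ one has $S>0$, $Dp\succ0$ and $\nabla^2S\succeq\mu I$ for some $\mu>0$. We set $R=\max_{x\in\mathcal X_0}|x|$, and let $L$ be the largest operator norm of $Dp$ on $Y$.

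We call $p$ *aligned* if $\nabla S(v)=\lambda(v)p(v)$ for all $v\in Y$ and some scalars $\lambda(v)$. Multiplying by $v^\top$ gives
$$\lambda(v)=1+\frac{v^\top Dp(v)v}{S(v)}>1 .$$
We then put $\Lambda=\max_Y\lambda$. Let $E_M$ be the supremum of $\ell$ over all $M$-agent games with the given $p$, $d$ and $\mathcal X_0$.

**Theorem 3 (Efficient prices and their rate).** *Suppose Assumption 2 holds.*

*a) If $p$ is aligned, then $\ell\le\Lambda LR^2/M$. For $U$-polytopes, also $\ell\le(\Lambda LR\kappa)^2/(2\mu M^2)$. If in addition $Dp$ is symmetric on $Y$, then*
$$\ell\le\frac{\Lambda LR^2}{4M+2\mu M^2/(\Lambda L\kappa^2)},\tag{4}$$
*where $\kappa=\infty$ is used for arbitrary convex sets.*

*Suppose further that $n\ge2$ and that $\mathcal X_0$ has nonempty interior.*

*b) If $p$ is aligned, then $\liminf_{M}ME_M>0$, so that $E_M=\Theta(1/M)$.*

*c) If $p$ is not aligned, then $\liminf_ME_M>0$.*

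Since $S$ is bounded above and away from zero on $Y$, the same orders hold for $\mathrm{PoA}-1$.

**Remark 3.** An aligned price satisfies $p=S\,\nabla S/(v^\top\nabla S)$, so a given social cost admits at most one. If $p=\nabla\Phi$ with $\Phi$ positively homogeneous of degree $k+1$, Euler's identity gives $S=(k+1)\Phi$, and $p$ is aligned with $\lambda=k+1$. This class contains the linear and monomial prices of [2], as well as nonlinear prices that couple different slots.

**Corollary 1 (Monomial prices).** *Let $p_t(v)=\rho_tv_t^k$ with $\rho_t,k>0$, and let $Y$ lie in the open positive orthant. Let $\alpha$ be the smallest eigenvalue of $Dp$ on $Y$. Then, with $\kappa$ as in (4),*
$$\ell\le\frac{(k+1)LR^2}{4M+2\alpha M^2/(L\kappa^2)}\le\frac{k+1}4\cdot\frac{LR^2}{M}.$$
*For arbitrary convex sets, $(k+1)/4$ cannot be replaced by a smaller constant depending only on $k$. This remains true for equal $\rho_t$, nonnegative actions, positive $d$ and arbitrarily large $M$.*

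## IV. Application to charging of electric vehicles

We use the constraints of [2]:
$$\mathcal X^i=\big\{x\in\mathbb R^n:\ 0\le x_t\le\tilde x^i_t\ \ (t\le n),\quad \mathbf 1^\top x\ge\theta^i,\quad |x_{t+1}-x_t|\le r^i\ \ (t<n)\big\}.\tag{5}$$
Here $\tilde x^i$ describes availability and power limits, $\theta^i$ is the required energy, and $r^i$ is the ramping limit. Take $p(v)=v$ and normalize $0\le\theta^i\le1$.

Let $E^{\rm ramp}_{n,M}$ be the supremum of $\ell$ over all nonnegative $d$ and all fleets with nonempty sets (5). Define $E^{\rm free}_{n,M}$ in the same way, with the ramping constraints removed.

**Theorem 4 (Effect of ramping constraints).** *For all $n\ge2$ and $M\ge14$,*
$$\frac1{250}\min\Big\{\frac1M,\frac{n^3}{M^2}\Big\}\le E^{\rm free}_{n,M}\le\min\Big\{\frac1{2M},\frac{2n^3}{M^2}\Big\},\tag{6}$$
$$\frac1{250}\min\Big\{\frac1M,\frac{(\lfloor n/2\rfloor!)^2}{M^2}\Big\}\le E^{\rm ramp}_{n,M}\le\min\Big\{\frac1{2M},\frac{n^{3n}}{M^2}\Big\}.\tag{7}$$
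*The games giving the lower bounds have $0<S^\star\le9n/4$, so they satisfy $\mathrm{PoA}\ge1+4\ell/(9n)$.*

For $n=24$, the loss without ramping is at most $27648/M^2$. With ramping, for each $M$ between $14$ and $2\cdot10^{17}$ some fleet loses at least $1/(250M)$.

The reason is that a tight ramping constraint makes a vehicle compare one price with an *average* of prices. A chain of such comparisons amplifies the small price difference caused by the market power of individual vehicles, and the amplification is factorial in the length of the chain.

The proof shows that the sets (5) have $\kappa\le n^{3n/2}$. By Corollary 1, the loss is therefore $O(1/M^2)$ for monomial prices as well, when $n$ and a positive $d$ are fixed and the power limits are uniformly bounded.

## V. Conclusions

For symmetric positive definite linear prices, we obtained the exact worst-case price of anarchy under bounded convex constraints. We also obtained the worst-case loss for any prescribed edge directions, up to a factor $1-n/M$. Under Assumption 2, with $n\ge2$ and a full-dimensional set $\mathcal X_0$, the loss vanishes in the worst case exactly for aligned prices, and then at rate $1/M$.

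All lower bounds are worst-case statements, and their fleets may depend on $M$. Two questions remain open: the exact value at finite $M$ for nonlinear prices, and the constant in the exponent $n^{\Theta(n)}$ of the transition in (7).

## Appendix A: Two lemmas

The first lemma is the usual first-order inequality [5]–[7].

**Lemma 1.** *Let $x$ be a Nash equilibrium with load $v$, and suppose $p$ is differentiable at $v$, with $A=Dp(v)$. For $y\in\mathcal X$, put $h^i=y^i-x^i$ and $\Delta=\sigma(y)-\sigma(x)$. Then*
$$-p(v)^\top\Delta\le\frac1{M^2}\sum_i(x^i)^\top Ah^i .$$

*Proof.* The function $t\mapsto p(v+th^i/M)^\top(x^i+th^i)$ is minimized over $[0,1]$ at $t=0$. Hence $p(v)^\top h^i+(x^i)^\top Ah^i/M\ge0$. Average over $i$. ∎

The second lemma is an error bound of Hoffman type whose constant does not depend on $M$. We prove it by an exact penalty argument.

**Lemma 2.** *Let the sets $\mathcal X^i$ be $U$-polytopes, with $\kappa<\infty$. For every $x\in\mathcal X$ and $z\in\sigma(\mathcal X)$, there is $y\in\mathcal X$ with*
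$$\sigma(y)=z,\qquad\frac1M\sum_i\|y^i-x^i\|\le\kappa\,\|z-\sigma(x)\| .$$

*Proof.* We first show that if $a,b$ lie in a $U$-polytope $Q$, then $b-a$ is a nonnegative combination of elements of $U$ that are feasible directions at $a$. Let $G$ be the smallest face containing $a$, and let $q$ be a vertex of $G$.

- The vector $b-q$ is a nonnegative combination of the edges of $Q$ leaving $q$. These directions are feasible at $a$, because every inequality that is tight at $a$ is tight at $q$.
- The vector $q-a$ is a linear combination of edges of $G$. These are feasible at $a$ with either sign, because $a$ is in the relative interior of $G$.

Adding the two representations proves the claim.

Now fix $K>\kappa$, and let $y$ minimize
$$\Psi(y)=\frac1M\sum_i\|y^i-x^i\|+K\|z-\sigma(y)\|$$
over $\mathcal X$. Suppose that $r=z-\sigma(y)\ne0$. Since $z\in\sigma(\mathcal X)$, the claim and Carathéodory's theorem for cones give $r=\sum_jc_ju_j$ with $c_j>0$. Here the $u_j\in U$ are linearly independent, and each $u_j$ is feasible at $y^{i(j)}$ for some agent $i(j)$. By (1), $\sum_jc_j\le\kappa\|r\|$.

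Add $\varepsilon Mc_ju_j$ to the action of agent $i(j)$, for every $j$. This is feasible for small $\varepsilon>0$. The first term of $\Psi$ increases by at most $\varepsilon\kappa\|r\|$, while the second decreases by $\varepsilon K\|r\|$. This contradicts minimality.

Thus $\sigma(y)=z$, and $\Psi(y)\le\Psi(x)$ gives the desired inequality with $K$ in place of $\kappa$. Let $K\downarrow\kappa$ and use the compactness of $\mathcal X$. ∎

## Appendix B: Proofs of Theorems 1, 2, 3 and 4

In the upper bounds, $x$ is a Nash equilibrium with load $v$, and $y$ is a social optimizer with load $w=v+\Delta$. We write $h^i=y^i-x^i$.

Under Assumption 1, we have $S(v)=\|v\|^2$ and
$$S(v)-S(v+\Delta)=-2\langle v,\Delta\rangle-\|\Delta\|^2 \quad\text{for every }\Delta.\tag{8}$$
Moreover, $J^i$ is convex in $x^i$. A profile $x$ with load $v$ is therefore a Nash equilibrium if and only if
$$\langle v+x^i/M,\ h\rangle\ge0\quad\text{for all }i\text{ and all }h\in\mathcal X^i-x^i.\tag{9}$$

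### Proof of Theorem 1

**a)** We have $\langle x^i,y^i-x^i\rangle\le\|y^i\|^2/4\le R^2/4$. Lemma 1 then gives
$$-\langle v,\Delta\rangle\le \frac{R^2}{4M},$$
and (8) yields $\ell\le R^2/(2M)$. By Cauchy–Schwarz,
$$\|v\|^2-\|v\|\|w\|\le-\langle v,\Delta\rangle\le\frac{R^2}{4M}.$$
Solving this quadratic inequality for $\|v\|/\|w\|$ and using $\|w\|^2\ge\hat J$ gives (2).

**b)** Set
$$\omega=\frac{\mathbf 1}{\|\mathbf 1\|},\qquad b=\sqrt{\hat J},\qquad a=\frac{b+\sqrt{b^2+R^2/M}}2,\qquad\gamma=2(a-b).$$
Then $a\gamma=R^2/(2M)$ and $0<\gamma\le R/\sqrt M<R$.

Since $n\ge3$, there are vectors $\xi^1,\dots,\xi^M$ that are $C$-orthogonal to $\omega$, have norm $\sqrt{R^2-\gamma^2}$, and sum to zero. One may take equally spaced points on a circle. Define
$$y^i=\xi^i-\gamma\omega,\qquad\mathcal X^i=[y^i/2,\ y^i],\qquad d=(b+\gamma)\omega .$$
Then $\|y^i\|=R$ and $d$ is positive. The profile $x^i=y^i/2$ has load $v=a\omega$, and
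$$\langle v+x^i/M,\ y^i\rangle=-a\gamma+\frac{R^2}{2M}=0 .$$
By (9) it is a Nash equilibrium.

Every feasible load has component at least $b$ along $\omega$, and the profile $y$ has load $b\omega$. Hence $S^\star=\hat J$ and $\mathrm{PoA}\ge a^2/b^2$, which is the right side of (2). ∎

### Proof of Theorem 2

*Upper bound.* If $\kappa=\infty$, this is Theorem 1a). Otherwise, apply Lemma 2 to an optimal average. It provides a social optimizer $y$ such that
$$s:=\frac1M\sum_i\|h^i\|\le\kappa\|\Delta\| .$$
We have $\langle x^i,h^i\rangle=\langle y^i,h^i\rangle-\|h^i\|^2\le R\|h^i\|-\|h^i\|^2$. Lemma 1 and Jensen's inequality give $-\langle v,\Delta\rangle\le s(R-s)/M$. By (8),
$$S(v)-S(w)\le\frac{2s(R-s)}M-\frac{s^2}{\kappa^2}\le\frac{R^2}{2M+M^2/\kappa^2}.\tag{10}$$
The last inequality is an equality at $s=R/(2+M/\kappa^2)$.

*Lower bound.* We may assume $M>n$. Take any $u_1,\dots,u_m$ and $c_1,\dots,c_m$ as in (1), and put
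$$\zeta=\sum_jc_ju_j,\qquad\kappa'=\frac1{\|\zeta\|},\qquad s=\frac R{2+M/\kappa'^2},\qquad\tau=1-\frac nM .$$
Assign the segment $[(R-s)u_j,\ Ru_j]$ to $\lceil\tau Mc_j\rceil$ agents, for each $j$. This uses at most $\tau M+m\le M$ agents. The remaining agents receive the set $\{0\}$.

Let $x$ be the profile in which each agent of type $j$ plays $(R-s)u_j$. By linear independence, there is $v$ with
$$\langle v,u_j\rangle=-\frac{R-s}M\quad\text{for all }j .$$
Set $d=v-\sigma(x)$. Then (9) holds with equality, so $x$ is a Nash equilibrium.

The agents of type $j$ can jointly shift the average by $\tau sc_ju_j$. Thus the shift $\Delta=\tau s\zeta$ is feasible, and (8) gives
$$\ell\ge\frac{2\tau s(R-s)}M-\frac{\tau^2s^2}{\kappa'^2}\ge\tau\,\frac{R^2}{2M+M^2/\kappa'^2}.$$
Taking the supremum over the choices in (1) proves (3). If every $Mc_j$ is an integer, the same construction works with $\tau=1$. ∎

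### Proof of Theorem 3

**a)** Let $A=Dp(v)$ and $\lambda=\lambda(v)$. Strong convexity, alignment and Lemma 1 give
$$S(v)-S(w)\le-\lambda p(v)^\top\Delta-\frac\mu2|\Delta|^2\le\frac\lambda{M^2}\sum_i(x^i)^\top Ah^i-\frac\mu2|\Delta|^2 .\tag{11}$$
Since $A\succ0$, we have $(x^i)^\top Ah^i\le(x^i)^\top Ay^i\le LR^2$. This proves the first bound.

If $\kappa<\infty$, choose $y$ by Lemma 2. The right side of (11) is then at most $\Lambda LR\kappa|\Delta|/M-\mu|\Delta|^2/2$. Maximizing over $|\Delta|$ gives the second bound.

Suppose now that $A$ is symmetric. Put $s_i=((h^i)^\top Ah^i/L)^{1/2}\le|h^i|$, and let $s$ be the average of the $s_i$. Cauchy–Schwarz for the form $A$ gives
$$(x^i)^\top Ah^i=(y^i)^\top Ah^i-Ls_i^2\le L(Rs_i-s_i^2).$$
Also $|\Delta|\ge s/\kappa$, which is trivial when $\kappa=\infty$. By Jensen's inequality, (11) is at most
$$\frac{\lambda L\,s(R-s)}M-\frac{\mu s^2}{2\kappa^2}\le\frac{\lambda LR^2}{4M+2\mu M^2/(\lambda L\kappa^2)} .$$
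The right side increases with $\lambda$, which proves (4).

**b)** Fix $z$ in the interior of $\mathcal X_0$, and write $v=z+d$, $\pi=p(v)$ and $A=Dp(v)$. Note that $\pi\neq0$, because $S(v)>0$.

Let $\xi_1,\dots,\xi_m$ be nonzero vectors that are orthogonal to $\pi$, sum to zero, and have every $z+2\xi_j$ in the interior of $\mathcal X_0$. A small pair $\pm\xi$ will do, since $n\ge2$. We prove that
$$\liminf_{M\to\infty}ME_M\ge\frac{\lambda(v)}m\sum_j\xi_j^\top A\xi_j>0 .\tag{12}$$

For large $M$, define
$$x_j=z+\xi_j,\qquad g_j=\pi+\frac{A^\top x_j}M,\qquad\varepsilon_j=\frac{g_j^\top\xi_j}{g_j^\top\pi},\qquad h_j=\xi_j-\varepsilon_j\pi .$$
Then $g_j^\top h_j=0$ and
$$\varepsilon_j=\frac{x_j^\top A\xi_j}{M|\pi|^2}+O(M^{-2}).$$
For each $j$, assign the segment $[x_j,x_j+h_j]$ to $N=\lfloor M/m\rfloor$ agents. These segments lie in $\mathcal X_0$ for large $M$. The remaining agents receive $\{z\}$.

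When each agent of type $j$ plays $x_j$, the load is $v$. The cost of a unilateral deviation is
$$\psi(t)=p(v+th_j/M)^\top(x_j+th_j),\qquad0\le t\le1 .$$
We have $\psi'(0)=g_j^\top h_j=0$. Since $h_j\to\xi_j$, we also have $M\psi''(t)\to2\xi_j^\top A\xi_j>0$, uniformly in $t$. The profile is therefore a Nash equilibrium for large $M$.

Moving all agents to the other ends of their segments changes the load by
$$\Delta=-\frac NM\Big(\sum_j\varepsilon_j\Big)\pi=O(1/M).$$
Because $\sum_j\xi_j=0$, we have $\sum_jx_j^\top A\xi_j=\sum_j\xi_j^\top A\xi_j$. Hence
$$S(v)-S(v+\Delta)=-\lambda(v)\pi^\top\Delta+O(M^{-2})=\frac{\lambda(v)}{mM}\sum_j\xi_j^\top A\xi_j+O(M^{-2}),$$
which proves (12).

**c)** We adapt the argument of [2, Theorem 2b]. Since $p$ does not vanish on $Y$, the vectors $p(v)$ and $\nabla S(v)$ are linearly independent at some $v\in Y$. By continuity, we may take $z=v-d$ in the interior of $\mathcal X_0$.

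Choose $h$ with $p(v)^\top h>0>\nabla S(v)^\top h$. Scale it so that $z+h\in\mathcal X_0$ and $S(v+h)<S(v)$. Give every agent the segment $[z,z+h]$.

The derivative of $t\mapsto p(v+th/M)^\top(z+th)$ tends to $p(v)^\top h>0$, uniformly on $[0,1]$. So the profile $x^i=z$ is a Nash equilibrium for large $M$, and $E_M\ge S(v)-S(v+h)>0$. ∎

### Proof of Corollary 1

Here $\nabla S=(k+1)p$ and $\nabla^2S=(k+1)Dp$. Assumption 2 holds with $\mu=(k+1)\alpha$, and (4) applies with $\Lambda=k+1$.

For sharpness, take $n\ge2$, $\rho_t=1$, $\mathcal X_0=\{x\ge0:|x|\le R\}$ and $d=d_0\mathbf 1$ with $d_0>0$. In (12), use
$$z=\frac Rn\mathbf 1,\qquad\xi_j=\frac{1-\delta}2(Re_j-z),\qquad j=1,\dots,n,$$
where $0<\delta<1$. These vectors meet the requirements stated before (12). Letting $\delta\downarrow0$ gives
$$\liminf_MME_M\ge\frac{k+1}4\;k\Big(d_0+\frac Rn\Big)^{k-1}R^2\Big(1-\frac1n\Big).$$
As $d_0\to\infty$, the ratio of $k(d_0+R/n)^{k-1}$ to $L$ tends to one. Finally let $n\to\infty$. ∎

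### Proof of Theorem 4

**Upper bounds.** Every social optimizer satisfies $\mathbf 1^\top y^i=\theta^i$. Otherwise, scaling $y^i$ down slightly would be feasible and would lower $S$, since $d\ge0$. Hence $|y^i|\le1$.

The upper bounds in Theorems 1 and 2 use $R$ only to bound $\|y^i\|$ at social optimizers. They therefore apply with $R=1$ and give $\ell\le\min\{1/(2M),\kappa^2/M^2\}$. It remains to bound $\kappa$.

The direction $u$ of an edge of (5) spans the solution space of the homogeneous versions of the constraints tight on that edge. These have the forms $u_t=0$, $u_t=u_{t+1}$ and $\mathbf 1^\top u=0$. Equations of the first two forms leave a space spanned by indicators of disjoint intervals. Thus $u$ is parallel to
$$\mathbf 1_I\qquad\text{or}\qquad|I'|\,\mathbf 1_I-|I|\,\mathbf 1_{I'},\tag{13}$$
for disjoint intervals $I,I'$. Without ramping, the intervals are singletons. Let $U$ consist of the normalized vectors (13) and their negatives.

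*Without ramping.* View $(e_s-e_t)/\sqrt2$ as an edge $\{s,t\}$, and $\pm e_t$ as an edge $\{0,t\}$, of a graph on $\{0,\dots,n\}$. Linearly independent vectors $u_j$ form a forest. Root each tree, using the node $0$ as the root of its own tree.

Set $q=0$ at the roots, and solve the equations $q^\top u_j=1$ along the trees. This gives $q\in\mathbb R^n$ with $|q_t|\le\sqrt2\,n$. For weights as in (1),
$$1=q^\top\sum_jc_ju_j\le|q|\,\Big|\sum_jc_ju_j\Big| .$$
Hence $\kappa^2\le2n^3$.

*With ramping.* The vectors (13) are integral and have squared norm at most $n^3/4$. Let $f_1,\dots,f_m$ be linearly independent vectors of this kind, up to sign, and let $u_j=f_j/|f_j|$.

The Gram determinant of the $f_j$ is a positive integer. By Hadamard's inequality, the distance from $u_j$ to the span of the others is therefore at least $1/\prod_l|f_l|\ge(n^3/4)^{-n/2}$. Some weight $c_j$ is at least $1/n$, so
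$$\kappa\le n(n^3/4)^{n/2}\le n^{3n/2}.$$

**Lower bounds: common setup.** Every vehicle has $\theta^i=1$. It has a set of *allowed* slots on which $\tilde x^i_t=1$, and $\tilde x^i_t=0$ elsewhere. We specify a profile $x$ with $\mathbf 1^\top x^i=1$ and a vector $P$ with entries in $[0,M/2]$. Unspecified entries of $P$ are zero. We then set
$$v=\mathbf 1+P/M,\qquad d=v-\sigma(x).$$
Thus $d\ge0$ and $0<S^\star\le|v|^2\le9n/4$.

If $P+x^i$ is constant on the allowed slots of vehicle $i$, then (9) holds for that vehicle. Indeed, $v+x^i/M$ is a positive constant on those slots, and every feasible deviation $h$ has $\mathbf 1^\top h\ge0$.

If $x$ is a Nash equilibrium and $\Delta$ is a feasible shift of the average with $\mathbf 1^\top\Delta=0$, then (8) gives
$$\ell\ge-\frac2MP^\top\Delta-|\Delta|^2.\tag{14}$$

**Lower bound in (6).** Let $m=\min\{n,\lceil M^{1/3}\rceil\}\ge2$ and $\eta=\frac16\min\{1,m^3/M\}$. Put $P_t=(t-1)/2$ for $t\le m$.

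For $1\le j<m$, a vehicle of type $j$ is allowed the slots $j$ and $j+1$, and plays $(3/4,1/4)$ on them. Then $P+x^i$ is constant on these slots, so the profile is a Nash equilibrium.

Let $\beta_j=\eta j(m-j)/m^3$, and take $\lceil4M\beta_j\rceil$ vehicles of type $j$. Their total number is at most $2\eta M/3+m-1\le M$. Complete the fleet with vehicles of type $1$.

Each vehicle can move $1/4$ of its energy to its earlier slot. Hence $\Delta=\sum_j\beta_j(e_j-e_{j+1})$ is feasible. Its entries are $\Delta_t=\eta(m+1-2t)/m^3$ for $t\le m$, and
$$-P^\top\Delta=\frac{\eta(m^2-1)}{12m^2}\ge\frac\eta{16},\qquad|\Delta|^2\le\frac{\eta^2}{3m^3}\le\frac\eta{18M}.$$
By (14), $\ell\ge5\eta/(72M)$. Since $\min\{1,m^3/M\}=\min\{1,n^3/M\}$, this proves the lower bound in (6).

**Lower bound in (7).**

*Step 1: parameters.* Let $m$ be the least integer $m\ge2$ such that $((m-1)!)^2\ge M$ or $m=\lfloor n/2\rfloor+1$. Put
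$$F=(m-1)!,\qquad\eta=\frac1{104}\min\Big\{1,\frac{F^2}M\Big\}=\frac1{104}\min\Big\{1,\frac{(\lfloor n/2\rfloor!)^2}M\Big\}.$$
We have
$$F\le M,\qquad2m-3\le M/2 .$$
For $m\le4$, these follow from $M\ge14$. For $m\ge5$, both $F$ and $4m-6$ are at most $((m-2)!)^2$, which is less than $M$ by minimality.

We use the slots $1,\dots,m$, together with an auxiliary slot $t'=m+t-2$ for each $t=3,\dots,m$. They fit in the horizon because $2m-2\le n$.

*Step 2: prices.* Let $a_t=\frac1t\mathbf 1_{\{1,\dots,t\}}$ and $b_t=e_t-a_t$. From $ta_t-(t-1)a_{t-1}=e_t$ we obtain
$$e_{t-1}-a_t=b_{t-1}-\frac{b_t}{t-1}.\tag{15}$$
Set $P_1=0$ and $P_2=1/2$. For $3\le t\le m$, define $P_t$ recursively by the equation $a_t^\top P=P_{t-1}$.

By (15), $b_t^\top P=(t-1)\,b_{t-1}^\top P$ for $t\ge3$. Since $b_2^\top P=1/4$, it follows that
$$b_t^\top P=\frac{(t-1)!}4\quad(2\le t\le m),\qquad P_t-P_{t-1}=\frac{(t-1)!}4\quad(3\le t\le m).\tag{16}$$
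So the sequence $P_1,\dots,P_m$ has increments of at least $1/2$, and by induction $P_m\le F/2\le M/2$.

For $3\le t\le m$, put
$$r_t=\frac2{t^2+1}\le\frac15,\qquad o_t=\frac{(t-1)r_t}2\le\frac15,\qquad P_{t'}=P_{t-1}+o_t .$$
All entries of $P$ lie in $[0,M/2]$.

*Step 3: the fleet.* There are three kinds of vehicles, with $t$ ranging over $3,\dots,m$.

| Kind | Allowed slots | Ramping limit | Action |
|---|---|---|---|
| source | $1,2$ | $1$ | $(3/4,\ 1/4)$ |
| link $t$ | $t-1,\ t'$ | $1$ | $\big(\frac{1+o_t}2,\ \frac{1-o_t}2\big)$ |
| ramp $t$ | $1,\dots,t$ and $t'$ | $r_t$ | $x_s=r_t(t-s+\frac12)$ for $s\le t$, and $x_{t'}=\frac{r_t}2$ |

Each action is feasible and has total energy one. Take $\lceil2\eta M\rceil$ sources. For each $t$, take $\lceil\eta M(t^2+1)/(t-2)!\rceil$ links and equally many ramps. Since
$$\sum_{t\ge3}\frac{t^2+1}{(t-2)!}=11\exp(1)-5<25,$$
this uses at most $52\eta M+2m-3\le M$ vehicles. Complete the fleet with sources.

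*Step 4: equilibrium.* For sources and links, $P+x^i$ is constant on the allowed slots, so (9) holds.

Consider a ramp $t$, and let $g=v+x^i/M$. The sequence $g_1,\dots,g_t$ is increasing, because $r_t<1/2$. Its average equals $g_{t'}$, because
$$a_t^\top(P+x^i)=P_{t-1}+\frac{tr_t}2=P_{t'}+x^i_{t'} .$$
Let $h$ be a feasible deviation. The action $x^i$ decreases at the largest permitted rate on $1,\dots,t$, so $h_1\le\dots\le h_t$. Chebyshev's sum inequality gives
$$\sum_{s\le t}g_sh_s\ge g_{t'}\sum_{s\le t}h_s .$$
Therefore $g^\top h\ge g_{t'}\mathbf 1^\top h\ge0$, which is (9). The profile is a Nash equilibrium.

*Step 5: a cheaper profile.* The following moves are feasible.

- A source can add $\delta(e_1-e_2)$ for $0\le\delta\le1/4$.
- A link $t$ can add $\delta(e_{t-1}-e_{t'})$ for $0\le\delta\le2/5$.
- A ramp $t$ can add $\delta(e_{t'}-a_t)$ for $0\le\delta\le r_t/2=1/(t^2+1)$. The differences within $1,\dots,t$ are unchanged, and all entries from slot $t$ onward remain in $[0,r_t]$.

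With the numbers chosen in Step 3, the sources can shift the average by $\frac\eta2(e_1-e_2)=-\eta b_2$. The links and ramps of index $t$ can together shift it by $\eta(e_{t-1}-a_t)/(t-2)!$. By (15), the total shift telescopes:
$$\Delta=\eta\Big(-b_2+\sum_{t=3}^m\Big[\frac{b_{t-1}}{(t-2)!}-\frac{b_t}{(t-1)!}\Big]\Big)=-\frac\eta F\,b_m .$$
Here $\mathbf 1^\top b_m=0$ and $|b_m|\le1$. By (16), $-P^\top\Delta=\eta/4$. Inequality (14) now gives
$$\ell\ge\frac\eta{2M}-\frac{\eta^2}{F^2}\ge\frac{51}{104}\cdot\frac\eta M\ge\frac1{250}\min\Big\{\frac1M,\frac{(\lfloor n/2\rfloor!)^2}{M^2}\Big\}.\qquad∎$$

## References

[1] Z. Ma, D. S. Callaway and I. A. Hiskens, "Decentralized charging control of large populations of plug-in electric vehicles," *IEEE Transactions on Control Systems Technology*, vol. 21, no. 1, pp. 67–78, 2013.

[2] D. Paccagnan, F. Parise and J. Lygeros, "On the efficiency of Nash equilibria in aggregative charging games," *IEEE Control Systems Letters*, 2018. arXiv:1803.02583.

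[3] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour and J. Lygeros, "Nash and Wardrop equilibria in aggregative games with coupling constraints," *IEEE Transactions on Automatic Control*, 2019. arXiv:1702.08789.

[4] L. Deori, K. Margellos and M. Prandini, "Price of anarchy in electric vehicle charging control games: When Nash equilibria achieve social welfare," *Automatica*, 2018. arXiv:1612.01342.

[5] R. Cominetti, J. R. Correa and N. E. Stier-Moses, "The impact of oligopolistic competition in networks," *Operations Research*, 2009.

[6] T. Harks, "Stackelberg strategies and collusion in network games with splittable flow," *Theory of Computing Systems*, 2011.

[7] T. Roughgarden and F. Schoppmann, "Local smoothness and the price of anarchy in splittable congestion games," *Journal of Economic Theory*, vol. 156, pp. 317–342, 2015.

[8] P. Jacquot, O. Beaude, S. Gaubert and N. Oudjane, "Analysis and implementation of a hourly billing mechanism for demand response management," arXiv:1712.08622.

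[9] M. Feldman, N. Immorlica, B. Lucier, T. Roughgarden and V. Syrgkanis, "The price of anarchy in large games," arXiv:1503.04755.

[10] Z. Wu, R. H. Möhring, C. Ren and D. Xu, "A convergence analysis of the price of anarchy in atomic congestion games," arXiv:2007.14769.

[11] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *Journal of Research of the National Bureau of Standards*, vol. 49, pp. 263–265, 1952.

[12] J. Peña, J. Vera and L. F. Zuluaga, "New characterizations of Hoffman constants for systems of linear constraints," arXiv:1905.02894.
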